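\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\tp}{\widetilde p}
\newcommand{\tz}{\widetilde z}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{eg}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title[Stability of solution trajectories in total variation]{Existence and stability in total variation of solution trajectories of generalized equations without strong regularity}
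\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study generalized equations $0\in f(x)-p(t)+F(x)$ that model circuits with AC sources. We ask whether a continuous solution trajectory survives a perturbation of the input when strong metric regularity fails. We assume that $f$ is continuous, that the graph of $F$ is closed and homeomorphic to $\R^n$, and that near the trajectory the equation is subanalytic, with finitely many solutions for each input value. If the input is subanalytic and the topological index never vanishes along the trajectory, then every sufficiently small and smooth perturbation admits a trajectory, possibly with jumps, whose difference from the given one has total variation bounded by a power of the perturbation. For an isolated trajectory, or an open map $f+F$, the bound is $C\|\tp-p\|_{C^s}^{1/s}$, where $1/s$ is a H\"older exponent of the solution branches. In the same two cases, inputs that are merely bounded in $C^\ell$, $\ell>s$, give the rate $\|\tp-p\|_\infty^{1/s-1/\ell}$. Neither rate can be improved in general. We also obtain a sharp modulus of continuity in $W^{1,1}$ for the roots of monic complex polynomials of degree $d$ with coefficients bounded in $C^\ell$, $\ell>d$.
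\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the \emph{parametric generalized equation}
\begin{equation}\label{GE}
0\in f(x)-p(t)+F(x),\qquad t\in[0,1],
\end{equation}
where $f:\R^n\to\R^n$ is continuous, $F:\R^n\rightrightarrows\R^n$ has closed graph, and $p$ is a continuous input signal. A \emph{solution trajectory} is a function $z$ such that $x=z(t)$ solves \eqref{GE} for every $t$. In a resistive circuit, $p$ collects the sources and $F$ the characteristics of diodes, DIACs and similar devices \cite{ACM,AO}. The basic question is whether a nominal trajectory persists when $p$ is replaced by a nearby signal $\tp$. Its history depends on the type of the sources.

\begin{enumerate}[leftmargin=4ex]
\item[1.] \textbf{Static case.} For a constant input, Robinson's strong regularity \cite{Rob} gives a locally unique solution that is Lipschitz in the input; see \cite{DR}. Much less is needed if one only wants a nearby solution: a nonzero topological index is enough (see, for instance, \cite{GP}).

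\item[2.] \textbf{Dynamic case.} Mehrabinezhad, Pini and Uderzo \cite{MPU}, building on \cite{DKRV}, assumed strong metric regularity at each point of a continuous trajectory $z$. They showed that it then holds uniformly, and that each nearby input has a continuous trajectory $\tz$ with $\norm{\tz-z}_\infty\le C\norm{\tp-p}_\infty$. Related uniformity results are in \cite{CDKV,CPR}. This hypothesis excludes every trajectory that passes through a bifurcation. The index still gives a nearby solution at each frozen time, but it does not say whether these solutions can be assembled into a signal of any regularity.
\end{enumerate}

Our aim is a perturbation theorem for the dynamic case under the index condition. A nearby continuous trajectory need not exist, even for two tunnel diodes in series, so jumps must be allowed. We control all the jumps and all the oscillations of the error together, in the norm
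\[
\norm{w}_{BV}=\sup_{[0,1]}\norm{w(t)}+\Var w .
\]

Suppose that $\gph F$ is homeomorphic to $\R^n$. Suppose also that near the nominal trajectory the graph of $f+F$ is subanalytic and each input value has finitely many solutions. These solutions then lie on finitely many branches that are H\"older continuous with some exponent $1/s$. Let $p$ be subanalytic, for instance a finite sum of sinusoids, and let the index of $z(t)$ be nonzero for all $t$. We prove that there is $\beta>0$ such that every $\tp$ close to $p$ in the H\"older norm $\norm{\cdot}_{(s)}$ of order $s$ has a trajectory $\tz$ with
\begin{equation}\label{headline}
\norm{\tz-z}_{BV}\le C\norm{\tp-p}_{(s)}^{\beta}.
\end{equation}
The perturbation $\tp-p$ need not be subanalytic, so the perturbed circuit may cross its switching thresholds infinitely often. If $z$ is isolated from the other nominal solutions, or if $f+F$ is open near the trajectory, then $\beta=1/s$. In these cases the total variation of the error obeys the same power law as its amplitude. Theorem \ref{main} and Corollary \ref{rates} also cover nominal inputs that are not subanalytic.

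The closest results we know without any regularity hypothesis concern roots of polynomials. Ghisi and Gobbino \cite{GG} found the optimal Sobolev regularity of radicals. Parusi\'nski and Rainer \cite{PR18} did so for the roots of a monic polynomial of degree $d$ with $C^{d-1,1}$ coefficients. In \cite{PR24} they proved that the map from coefficients to unordered roots is continuous from $C^d$ to $W^{1,r}$ for $1\le r<d/(d-1)$; see also \cite{PR26}. The theorem in \cite{PR24} carries no rate. Corollary \ref{roots} gives sharp rates for $r=1$, when the nominal coefficients are subanalytic or both sets of coefficients are bounded in $C^\ell$ with $\ell>d$.

The idea of replacing a smooth map by its Taylor polynomials, in order to use the bounded complexity of semialgebraic sets, is due to Yomdin (see \cite{YC}). At the critical smoothness $s$, the errors of this approximation cannot simply be summed over all scales. Our main tool, Lemma \ref{key}, avoids that sum. It states that a continuous function has bounded variation if at every point it is approximated, up to a uniformly linear error, by a function with a bounded number of intervals of monotonicity.

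Section \ref{prelim} collects the definitions and the results that we quote, and Section \ref{model} describes the class of equations. Section \ref{tv} contains the proofs. There we estimate the variation of a difference of trajectories (Subsection \ref{var}), make the index condition uniform in time (Subsection \ref{unif}), and construct the perturbed trajectory (Subsection \ref{pert}).

\section{Preliminaries}\label{prelim}

Norms on $\R^n$ are Euclidean, and $\B_r(x)$ is a closed ball. We write $T_R$ for the nearest point projection onto $\B_R(0)$; it is $1$-Lipschitz. The total variation of $w$ on an interval $J$ is $\Var_J w$, and $\Var w=\Var_{[0,1]}w$. All inputs are continuous.

For $s>0$ let $k=\lceil s\rceil-1$. The space $\CC^s$ consists of the $C^k$ maps $e$ on $[0,1]$ for which
\[
\norm{e}_{(s)}=\max_{j\le k}\|e^{(j)}\|_\infty+\sup_{t\ne t'}\frac{\|e^{(k)}(t)-e^{(k)}(t')\|}{|t-t'|^{s-k}}
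\]
is finite. Thus $\CC^d=C^{d-1,1}$ for an integer $d$. The closure of $C^\infty$ in $\CC^s$ is denoted by $c^s$; for an integer $d$, $c^d$ is the usual space $C^d$. If $Q_c$ is the Taylor polynomial of $e$ of degree $k$ at $c$, then
\begin{equation}\label{taylor}
\norm{e(t)-Q_c(t)}\le\norm{e}_{(s)}|t-c|^s .
\end{equation}

\subsection*{Subanalytic sets}
``Subanalytic'' always means globally subanalytic. The class contains the semialgebraic sets and the graphs of real analytic functions on compact boxes. It is closed under first-order definitions and admits cell decomposition. A family is subanalytic if its total graph is. We use the following facts; see \cite{vdD,vdDM} for the first three and \cite{Kur,KP} for the last.
\begin{enumerate}[label=(S\arabic*),leftmargin=7ex]
\item A subanalytic set has finitely many connected components, and they are subanalytic. The components of the members of a subanalytic family form a subanalytic family.
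\item For a subanalytic family of continuous functions $[0,1]\to\R$ there is $N$ such that each member is \emph{$N$-monotone}. This means that $[0,1]$ can be divided into at most $N$ closed intervals on each of which the function is monotone.
\item A subanalytic function that tends to $0$ as $\epsilon\downarrow0$ is $O(\epsilon^\beta)$ for some $\beta>0$.
\item For a bounded subanalytic set there are a constant $M$ and a finite partition into subanalytic pieces such that any two points $y,y'$ of a piece are joined within it by an arc of length at most $M\norm{y-y'}$.
\end{enumerate}

\subsection*{Degree}
Let $\Phi:\R^n\rightrightarrows\R^n$ have closed graph, and fix a homeomorphism $(X,Y):\R^n\to\gph\Phi$. Suppose that $y\notin\Phi(\partial\B_r(x))$. Then the solutions of $Y(u)=y$ in the open set $X^{-1}(\operatorname{int}\B_r(x))$ form a compact set. We denote by $\deg(x,r,y)$ the Brouwer degree of $Y$ at $y$ on this open set. If $x$ is an isolated point of $\Phi^{-1}(y)$, its \emph{index} is $\deg(x,r,y)$ for small $r$. The following properties are classical; the second is the continuation theorem of Leray and Schauder \cite{LS,Maw}.
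\begin{enumerate}[label=(D\arabic*),leftmargin=7ex]
\item The degree is defined on an open set of triples $(x,r,y)$ and is locally constant there. If $\Phi^{-1}(y)\cap\B_r(x)$ is finite, the degree is the sum of the indices of its points.
\item Let $c$ and $y$ be continuous on $[a,b]$. Suppose that $\deg(c(t),r,y(t))$ is defined for all $t\in[a,b]$ and is nonzero at $t=a$. Then the set $\{(t,x): x\in\B_r(c(t)),\ y(t)\in\Phi(x)\}$ contains a compact connected subset that meets both $\{t=a\}$ and $\{t=b\}$.
\item If $Y$ is open and has discrete fibres on a connected open set, then the indices at the points of this set are all positive or all negative (\v{C}ernavski\u{\i} and V\"ais\"al\"a; see \cite{Vai}).
\end{enumerate}

\subsection*{Connected sets}
A compact connected subset of $\R^n$ with finite Hausdorff measure $\mathcal H^1$ is arcwise connected, and the length of an arc equals its $\mathcal H^1$ measure \cite[Lemmas 3.2 and 3.12]{Fal}.

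We also use an elementary fact: if a connected set is covered by finitely many sets, its diameter is at most the sum of their diameters. Apply this to the images of the intervals of a partition. It follows that if $w,w_1,\dots,w_q$ are continuous, then
\begin{equation}\label{selection}
w(t)\in\{w_1(t),\dots,w_q(t)\}\ \text{ for all }t\quad\Longrightarrow\quad \Var w\le\sum_{j}\Var w_j .
\end{equation}

\section{Modelling}\label{model}

We write $\Phi=f+F$, so that \eqref{GE} becomes $p(t)\in\Phi(x)$.

\subsection{Static case}
We first measure how degenerate an operating point may be. Let $\Gamma\subset\R^n\times\R^m$ be compact. Its points are pairs $(x,y)$ of a state and an input, and its \emph{fibres} are the sets $\{x:(x,y)\in\Gamma\}$. For a rational number $s\ge1$, we say that $\Gamma$ has \emph{order $s$} if there is $\kappa$ such that
\[
\diam\{x:(x,y)\in Z\}\le\kappa\,\big(\diam\{y:(x,y)\in Z\}\big)^{1/s}
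\qquad\text{for every connected }Z\subset\Gamma .
\]
This is a condition on how solutions move. It does not require them to exist or to be unique.

\begin{lem}[\textbf{H\"older Branches}]\label{branches}
Let $\Gamma$ be compact and subanalytic.
\begin{enumerate}[label=(\alph*)]
\item If the fibres of $\Gamma$ are finite, then $\Gamma$ has order $s$ for some $s$.
\item If $\Gamma$ has order $s$, there are subanalytic maps $\sigma_1,\dots,\sigma_q:\R^m\to\R^n$ and a constant $\kappa_1>0$ such that
\[
\norm{\sigma_j(y)-\sigma_j(y')}\le\kappa_1\norm{y-y'}^{1/s}\quad\text{for all }j,y,y',
\]
and $x\in\{\sigma_1(y),\dots,\sigma_q(y)\}$ whenever $(x,y)\in\Gamma$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $\omega(\delta)$ be the supremum of the diameters of the $x$-projections of the components of $\Gamma\cap(\R^n\times\B_\delta(y))$, over all $y$. The function $\omega$ is bounded, and it is subanalytic by (S1). It tends to $0$ with $\delta$. Otherwise a sequence of such components would converge in the Hausdorff metric to a connected set with more than one point in a single fibre. Now apply (S3).

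(b) Connected subsets of a fibre are points, so the fibres are finite by (S1). By cell decomposition, $\Gamma$ is a finite union of graphs of continuous subanalytic maps $\sigma:D\to\R^n$. By (S4) we may assume that any $y,y'\in D$ are joined in $D$ by an arc of length at most $M\norm{y-y'}$. The graph of $\sigma$ over this arc is connected. Hence $\norm{\sigma(y)-\sigma(y')}\le\kappa'\norm{y-y'}^{1/s}$ with $\kappa'=\kappa M^{1/s}$. Extend each coordinate $\sigma^i$ to $\R^m$ by
\[
y\mapsto\inf_{y'\in D}\big(\sigma^i(y')+\kappa'\norm{y-y'}^{1/s}\big).
\]
The extension has the same H\"older constant, and it is subanalytic because $s$ is rational.
\end{proof}

A value $\sigma_j(y)$ need not be a solution. The branches only cover the solutions.

\begin{rem}\label{orders}
\textbf{(a)} Suppose that $\Phi$ is strongly metrically regular at every point of a compact subset of its graph. Near this set the graph is covered by finitely many graphs of Lipschitz functions of $y$, so it has order $1$.

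\textbf{(b)} Let $Z\subset\C$ be a connected set of roots of monic polynomials of degree $d$, whose coefficients are bounded and differ from those of one such polynomial $P$ by at most $\delta$. Then $|P|\le C\delta$ on $Z$. So $Z$ is covered by $d$ discs of radius $(C\delta)^{1/d}$, and $\diam Z\le 2d\,(C\delta)^{1/d}$. This gives order $d$ in the polynomial examples below.
\end{rem}

\subsection{Dynamic case}
Let $p$ be a nominal input and $z$ a continuous trajectory for it. The existence results use the following assumptions.
\begin{enumerate}[label=(A\arabic*),leftmargin=7ex]
\item $f$ is continuous, and $\gph F$ is closed and homeomorphic to $\R^n$.
\item There is a compact neighbourhood $K$ of $\{(z(t),p(t)):t\in[0,1]\}$ such that $\Gamma=K\cap\gph\Phi$ is subanalytic and has order $s$.
\item For every $t$, the index of $z(t)$ as a solution of $p(t)\in\Phi(x)$ is nonzero.
\end{enumerate}
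Under (A1), $\gph\Phi$ is also closed and homeomorphic to $\R^n$, so the index is defined. Assumption (A1) holds if $F$ is a continuous function or a maximal monotone map. It also holds if $F$ is a product of characteristics whose graphs are closed sets homeomorphic to a line, as for Zener diodes and DIACs. By Lemma \ref{branches}, (A2) holds for some $s$ as soon as $\Gamma$ is subanalytic with finite fibres. At a strongly regular point the index is $\pm1$. We fix $r_0>0$ such that
\[
\B_{r_0}(z(t))\times\B_{r_0}(p(t))\subset K\qquad\text{for all }t .
\]

The following circuit shows why jumps must be allowed. Two tunnel diodes with normalized characteristic $g(v)=v^3/3-v$ are connected in series. The inputs are the current $p_1=g(v_1)-g(v_2)$ injected at their common node and the supply voltage $p_2=v_1+v_2$. In the variables $x_1=(v_1-v_2)/2$ and $x_2=(v_1+v_2)/2$,
\begin{equation}\label{pair}
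\Phi(x)=\Big(\tfrac23x_1^3+2x_1(x_2^2-1),\ 2x_2\Big).
\end{equation}
The input $p(t)=(0,\,2+\sin2\pi t)$ has the continuous trajectory
\begin{equation}\label{pairtraj}
z(t)=(b(t),u(t)),\qquad u(t)=1+\tfrac12\sin2\pi t,\qquad b(t)=\sqrt{3\max\{1-u(t)^2,0\}} .
\end{equation}
Replace $p_1=0$ by $p_1=-\epsilon<0$. Then $x_1$ is negative at $t=0$ and can never vanish. Every continuous perturbed trajectory is therefore at distance at least $b(3/4)=3/2$ from $z$, however small $\epsilon$ is. We return to this circuit in Example \ref{circuit}.

\section{Time-varying case}\label{tv}

\subsection{Variation of Solution Trajectories}\label{var}
We begin with a lemma on functions of one variable.

\begin{lem}[\textbf{Pointwise Approximation and Bounded Variation}]\label{key}
Let $w:[0,1]\to\R$ be continuous, let $L>0$, and suppose that $\max w-\min w\le4L$. Assume that for every $c\in[0,1]$ there is an $N$-monotone function $g_c$ with
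\[
|w(t)-g_c(t)|\le L|t-c|\qquad\text{for all }t\in[0,1].
\]
Then $\Var w\le8(N+2)^2L$.
\end{lem}

\begin{proof}
We may take $L=1$.

\smallskip\noindent\textbf{Step 1. The sum of the heights of the peaks.}
For an interval $J=[a,b]$ put $H(J)=\max_Jw-\max\{w(a),w(b)\}$. We claim that every family of intervals with disjoint interiors satisfies
\begin{equation}\label{peaks}
\sum_JH(J)\le4N+8 .
\end{equation}
The intervals with $H(J)\le8|J|$ contribute at most $8$. For each of the others, let
\[
J^*=\{c\in[0,1]:\dist(c,J)\le H(J)/4\}.
\]
Since $H(J)\le4$, we have $|J^*|\ge H(J)/4$. If $c\in J^*$, then on $J$
\[
|w-g_c|\le H(J)/4+|J|<H(J)/2 .
\]
So the value of $g_c$ at a maximum point of $w$ on $J$ exceeds both $g_c(a)$ and $g_c(b)$. Hence the interior of $J$ contains one of the points that separate the intervals of monotonicity of $g_c$. Each $c$ therefore lies in fewer than $N$ of the sets $J^*$. Thus $\sum|J^*|\le N$, which proves \eqref{peaks}. The same estimate holds for $-w$.

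\smallskip\noindent\textbf{Step 2. Generations of intervals.}
We apply the rising sun construction of F.~Riesz with alternating signs. Generation $0$ consists of $[0,1]$. For $i\ge1$ put $u_i(t)=(-1)^iw(t)-t$. The \emph{children} of an interval $[a,b]$ of generation $i-1$ are the closures of the components of the open set
\[
E=\{c\in(a,b): u_i(t)>u_i(c)\text{ for some }t\in(c,b]\}.
\]
All these children together form generation $i$.

Let $[a',b']$ be a child and $c\in(a',b')$. A maximum point of $u_i$ on $[c,b]$ is not in $E$, so it lies in $[b',b]$. Also $b'\notin E$. Hence
\begin{equation}\label{sun}
u_i(c)<u_i(b')=\max_{[c,b]}u_i .
\end{equation}
It follows that $u_i(a')\le u_i(b')$. Equality holds if $a'>a$, because then $a'\in(a,b)\setminus E$.

We show that generation $N+1$ is empty. Let $c$ be interior to an interval of generation $h\ge1$. Let $b_1\ge\dots\ge b_h>c$ be the right endpoints of its ancestors of generations $1,\dots,h-1$ and of the interval itself. By \eqref{sun},
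\[
(-1)^i\big(w(b_i)-w(c)\big)>b_i-c .
\]
Since $g_c(c)=w(c)$ and $|g_c(b_i)-w(b_i)|\le b_i-c$, we obtain $(-1)^i\big(g_c(b_i)-g_c(c)\big)>0$. So $c<b_h<\dots<b_1$, and the $h$ successive increments of $g_c$ between these points alternate in sign. This forces $h\le N$.

\smallskip\noindent\textbf{Step 3. The cost of one generation.}
Let $w_i$ be obtained from $w$ by replacing it with its chord on each interval of generation $i$. Then $w_0$ is affine and $w_{N+1}=w$.

Fix $J=[a,b]$ in generation $i-1$. Let $[a,b_0]$ be its child that starts at $a$, and put $b_0=a$ if there is none. By \eqref{sun} and the equality noted after it,
\[
(-1)^iw_i(t)-t=\max_{[t,b]}u_i\qquad\text{for }t\in[b_0,b].
\]
The right-hand side is nonincreasing, and $w_i$ is affine on $[a,b_0]$. So the positive variation of $(-1)^iw_i$ on $J$ is at most $|J|+H_J$, where
\[
H_J=\max_J\,(-1)^iw-(-1)^iw(a).
\]
Consequently
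\begin{equation}\label{oneinterval}
\Var_Jw_i\le|w(b)-w(a)|+2|J|+2H_J .
\end{equation}
For $i=1$ there is only one interval $J$, and $H_J\le4$. For $i\ge2$ we have $u_{i-1}(a)\le u_{i-1}(b)$, and so $(-1)^iw(b)<(-1)^iw(a)$. Then $H_J$ is the quantity $H(J)$ of Step~1 for the function $(-1)^iw$. In both cases $\sum_JH_J\le4N+8$.

The functions $w_i$ and $w_{i-1}$ agree outside the interiors of the intervals of generation $i-1$. Given a finite partition of $[0,1]$, add to it the endpoints of those intervals of generation $i-1$ that contain a partition point in their interior. Applying \eqref{oneinterval} on these intervals gives
\[
\Var w_i\le\Var w_{i-1}+2+2(4N+8).
\]
Hence $\Var w\le4+(N+1)(8N+18)\le8(N+2)^2$.
\end{proof}

For the rest of this subsection, $\Gamma\subset\R^n\times\R^m$ is a compact subanalytic set of order $s$, and $\sigma_1,\dots,\sigma_q$ are as in Lemma \ref{branches}. For two inputs $p,\tp$ and a radius $R>0$ define
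\[
V(R)=\sum_{j,l=1}^q\Var\,T_R\big(\sigma_j\circ\tp-\sigma_l\circ p\big).
\]

\begin{prop}[\textbf{Variation of the Differences of Branches}]\label{V}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $p$ is subanalytic and $\tp-p\in\CC^s$, then $V(R)\le C\big(R+\norm{\tp-p}_{(s)}^{1/s}\big)$. The constant $C$ does not depend on $\tp$ or $R$.
\item Let $\ell>s$ and $\norm{p}_{(\ell)},\norm{\tp}_{(\ell)}\le L$. If $\norm{\tp-p}_\infty^{1/s}\le R\le R_0$, then $V(R)\le CR^{1-s/\ell}$. The constant $C$ depends only on the branches and on $s,\ell,L,R_0$.
\item If $p\in c^s$ is fixed, then $V(R)\to0$ as $R+\norm{\tp-p}_{(s)}\to0$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\mathcal P$ be a subanalytic family of continuous curves $[0,1]\to\R^m$. We first show that there is $C$, depending only on $\mathcal P$, $s$ and the branches, such that
\begin{equation}\label{basic}
P\in\mathcal P,\quad\norm{p-P}_{(s)}\le\eta,\quad\norm{\tp-P}_{(s)}\le\eta
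\qquad\Longrightarrow\qquad V(R)\le C\big(R+\eta^{1/s}\big).
\end{equation}
Let $w$ be one coordinate of $T_R(\sigma_j\circ\tp-\sigma_l\circ p)$. For $c\in[0,1]$, let $Q_c$ and $\widetilde Q_c$ be the Taylor polynomials of degree $k=\lceil s\rceil-1$ of $p-P$ and $\tp-P$ at $c$. Let $g_c$ be the same coordinate of
\[
T_R\big(\sigma_j\circ(P+\widetilde Q_c)-\sigma_l\circ(P+Q_c)\big).
\]
These functions belong to a single subanalytic family. Its parameters are $R$, the parameters of $P$, and the coefficients of two polynomial curves of degree at most $k$. By (S2), they are all $N$-monotone for one $N$. By \eqref{taylor} and the H\"older bound,
\[
|w(t)-g_c(t)|\le2\kappa_1\big(\eta|t-c|^s\big)^{1/s}=2\kappa_1\eta^{1/s}|t-c| .
\]
Since $|w|\le R$, Lemma \ref{key} gives \eqref{basic}.

(a) Take $\mathcal P=\{p\}$.

For the other two parts we divide $[0,1]$ into $\nu$ equal intervals and write $e_i(\tau)=e((i+\tau)/\nu)$ for $0\le i<\nu$. Then $V(R)$ is the sum of the corresponding quantities for the pairs $p_i,\tp_i$. Moreover, if $e\in\CC^\gamma$ and $E_i$ is the Taylor polynomial of $e_i$ of degree $\lceil\gamma\rceil-1$ at $0$, then
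\begin{equation}\label{rescale}
\norm{e_i}_{(\gamma)}\le\norm{e}_{(\gamma)},\qquad\norm{e_i-E_i}_{(\gamma)}\le2\nu^{-\gamma}\norm{e}_{(\gamma)} .
\end{equation}

(b) Let $\nu=\lceil R^{-s/\ell}\rceil$, so that $\nu^{-\ell}\le R^s$. Let $P_i$ and $\widetilde P_i$ be the Taylor polynomials of $p_i$ and $\tp_i$ of degree $\lceil\ell\rceil-1$. By \eqref{rescale},
\[
\norm{p_i-P_i}_{(s)}+\|\tp_i-\widetilde P_i\|_{(s)}\le CR^s .
\]
As $\norm{\tp-p}_\infty\le R^s$, we get $\|\widetilde P_i-P_i\|_\infty\le CR^s$. All norms on polynomials of bounded degree are equivalent, so $\norm{\tp_i-P_i}_{(s)}\le CR^s$ as well. Apply \eqref{basic} to each $i$, with $\mathcal P$ the family of polynomial curves of degree at most $\lceil\ell\rceil-1$. This gives $V(R)\le C\nu R\le C'R^{1-s/\ell}$.

(c) Given $\eta>0$, write $p=\varphi+\psi$ with $\varphi\in C^\infty$ and $\norm{\psi}_{(s)}\le\eta$. Let $P_i$ be the sum of the Taylor polynomial of $\varphi_i$ of degree $k+1$ and that of $\psi_i$ of degree $k$. Use \eqref{rescale} with $\gamma=k+2>s$ for $\varphi$ and with $\gamma=s$ for $\psi$. It shows that we can fix $\nu$ so large that $\norm{p_i-P_i}_{(s)}\le3\eta\nu^{-s}$ for all $i$. Now let $\norm{\tp-p}_{(s)}\le\eta\nu^{-s}$ and $R\le\eta^{1/s}/\nu$. Summing \eqref{basic} over $i$ gives $V(R)\le C\eta^{1/s}$, where $C$ does not depend on $\eta$ or $\nu$.
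\end{proof}

The first consequence is that uniform closeness of two continuous trajectories implies closeness in variation. It needs neither (A1) nor (A3), and the dimensions $m$ and $n$ may differ.

\begin{thm}[\textbf{Comparison of Two Continuous Trajectories}]\label{compare}
Let $\Gamma$ be a compact subanalytic set of order $s$. Let $(z,p)$ and $(\tz,\tp)$ be continuous maps from $[0,1]$ to $\Gamma$.
\begin{enumerate}[label=(\alph*)]
\item If $p$ is subanalytic and $\tp-p\in\CC^s$, then
\[
\norm{\tz-z}_{BV}\le C\big(\norm{\tz-z}_\infty+\norm{\tp-p}_{(s)}^{1/s}\big),
\]
where $C$ depends only on $\Gamma$, $s$ and $p$.
\item If $\ell>s$ and $\norm{p}_{(\ell)},\norm{\tp}_{(\ell)}\le L$, then
\[
\norm{\tz-z}_{BV}\le C\big(\norm{\tz-z}_\infty+\norm{\tp-p}_\infty^{1/s}\big)^{1-s/\ell},
\]
where $C$ depends only on $\Gamma$, $s$, $\ell$ and $L$.
\item If $p\in c^s$ is fixed, then $\norm{\tz-z}_{BV}\to0$ as $\norm{\tz-z}_\infty+\norm{\tp-p}_{(s)}\to0$.
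\end{enumerate}
\end{thm}

\begin{proof}
We may assume $\tz\ne z$. Let $R=\norm{\tz-z}_\infty+\norm{\tp-p}_\infty^{1/s}$, which is bounded in terms of $\Gamma$ and $s$. At each time, $\tz-z$ equals one of the functions $T_R(\sigma_j\circ\tp-\sigma_l\circ p)$. By \eqref{selection}, $\Var(\tz-z)\le V(R)$. Now apply Proposition \ref{V}.
\end{proof}

\begin{rem}
In the strongly regular case we have $s=1$, by Remark \ref{orders}(a). Suppose in addition that the equation and $p$ are subanalytic. Then the continuous trajectory constructed in \cite{MPU} satisfies the Lipschitz estimate $\norm{\tz-z}_{BV}\le C\norm{\tp-p}_{(1)}$, even when $F$ has corners.
\end{rem}

\subsection{Uniformity of the Index Condition}\label{unif}
From now on we assume (A1)--(A3). Let $0<\epsilon\le r_0$. A radius $r\in(0,r_0]$ is \emph{admissible at $(t,\epsilon)$} if
\begin{enumerate}[label=(\roman*)]
\item $\Phi(x)\cap\B_\epsilon(p(t))=\emptyset$ whenever $r/2\le\norm{x-z(t)}\le r$;
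\item $\deg(z(t),r,p(t))\ne0$.
\end{enumerate}
For fixed $r$ and $\epsilon$ this is an open condition on $t$, because the graph is closed and (D1) holds. Define the \emph{index radius}
\[
\rho(\epsilon)=\epsilon^{1/s}+\sup_{t\in[0,1]}\ \inf\{r: r\text{ is admissible at }(t,\epsilon)\}.
\]
This quantity involves only the equations at frozen times. By the usual degree argument, an input change of size $\epsilon$ leaves a solution within distance $\rho(\epsilon)$ of $z(t)$.

We say that there is \emph{no cancellation} along $z$ if there is $r_1>0$ with the following property. For all $t$ and all $r\le r_1$, condition (ii) holds whenever the shell $r/2\le\norm{x-z(t)}\le r$ contains no solution of $p(t)\in\Phi(x)$. This is so in two important cases.
\begin{enumerate}[label=(\Roman*)]
\item The trajectory is \emph{isolated}: for some $r_1>0$ and all $t$, $z(t)$ is the only solution in $\B_{r_1}(z(t))$. Here the index is constant by (D1), so it suffices to check (A3) at one time.
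\item The map $\Phi$ is \emph{open} near the trajectory. That is, for all $(x,y)\in\gph\Phi$ near the curve $(z,p)$, the image of each neighbourhood of $x$ is a neighbourhood of $y$. Metric regularity along the trajectory is a special case. By (D3), all nearby indices are nonzero and have the same sign, so (A3) is automatic.
\end{enumerate}

\begin{prop}[\textbf{Size of the Index Radius}]\label{radius}
Assume (A1)--(A3). The following hold as $\epsilon\downarrow0$.
\begin{enumerate}[label=(\alph*)]
\item $\rho(\epsilon)\to0$.
\item If $p$ is subanalytic, then $\rho(\epsilon)=O(\epsilon^\beta)$ for some $\beta\in(0,1/s]$.
\item If there is no cancellation along $z$, then $\rho(\epsilon)=O(\epsilon^{1/s})$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Fix $\delta>0$. For each $t$, choose $r\le\min\{\delta,r_0\}$ such that $z(t)$ is the only solution in $\B_r(z(t))$. By (A3) and the closedness of the graph, $r$ is admissible at $(t,\epsilon_t)$ for some $\epsilon_t>0$. It remains admissible at nearby times and for all smaller $\epsilon$. By compactness of $[0,1]$, we get $\rho(\epsilon)\le\epsilon^{1/s}+\delta$ for small $\epsilon$.

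(b) Outside a finite set of times, $[0,1]$ splits into intervals on which any two of the functions $\sigma_j\circ p$ are either identical or nowhere equal. On each such interval the continuous function $z$ coincides with one of them. So $z$ is subanalytic. Hence the set of triples $(t,r,\epsilon)\in[0,1]\times(0,r_0]^2$ satisfying (i) is subanalytic. The degree is locally constant on this set, so the admissible triples form a union of its components. By (S1), $\rho$ is subanalytic. The claim follows from (a) and (S3).

(c) Let $\delta=\kappa_1\epsilon^{1/s}$, and let $\epsilon\le r_0$ be so small that $8^{q+1}\delta\le\min\{r_0,r_1\}$. Fix $t$ and put $d_j=\norm{\sigma_j(p(t))-z(t)}$. Suppose that $x\in\B_{r_0}(z(t))$ and that $\Phi(x)$ meets $\B_\epsilon(p(t))$. Then $\norm{x-z(t)}\in[d_j-\delta,d_j+\delta]$ for some $j$.

Consider the $q+1$ intervals $[r/2,r]$ with $r=8^i\delta$, $1\le i\le q+1$. The gaps between them are longer than $2\delta$. So one of them meets none of the $q$ intervals $[d_j-\delta,d_j+\delta]$. The corresponding radius satisfies (i), and it satisfies (ii) because there is no cancellation.
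\end{proof}

\subsection{Perturbations of the Input Signal}\label{pert}
We can now prove the main result. It says that the bound given by the degree at frozen times controls the total variation of a suitable trajectory.

\begin{thm}[\textbf{Existence of a Trajectory for the Perturbed Problem}]\label{main}
Assume (A1)--(A3). There is $\epsilon_0>0$ such that the following holds for every input $\tp$ with $0<\epsilon:=\norm{\tp-p}_\infty\le\epsilon_0$.
\begin{enumerate}[label=(\alph*)]
\item If $p$ is subanalytic and $\tp-p\in\CC^s$, then $\tp$ has a trajectory $\tz$ with
\[
\norm{\tz-z}_{BV}\le C\big(\rho(\epsilon)+\norm{\tp-p}_{(s)}^{1/s}\big).
\]
\item If $\ell>s$ and $\norm{p}_{(\ell)},\norm{\tp}_{(\ell)}\le L$, then $\tp$ has a trajectory $\tz$ with
\[
\norm{\tz-z}_{BV}\le C\rho(\epsilon)^{1-s/\ell}.
\]
\item If $p\in c^s$, then for every $\delta>0$ all inputs $\tp$ close enough to $p$ in $\CC^s$ have a trajectory $\tz$ with $\norm{\tz-z}_{BV}\le\delta$.
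\end{enumerate}
The constants $C$ do not depend on $\tp$; in (b) they may depend on $\ell$ and $L$. The trajectory $\tz$ may be discontinuous.
\end{thm}

\begin{proof}
By Proposition \ref{radius}(a), we can choose $\epsilon_0\le r_0$ such that $\rho(\epsilon)\le r_0$ for $\epsilon\le\epsilon_0$. Put $R=\rho(\epsilon)$. Assuming only that $V(R)<\infty$, we shall construct a trajectory with
\begin{equation}\label{goal}
\norm{\tz-z}_{BV}\le(16q+1)V(R)+4R .
\end{equation}
All three statements then follow from Proposition \ref{V}, because $\epsilon^{1/s}\le R\le r_0$ and $R\to0$ as $\epsilon\to0$.

Define continuous functions
\[
w_j=T_R(\sigma_j\circ\tp-z),\qquad v(t)=\sum_{j=1}^q\Var_{[0,t]}w_j .
\]
At each time $z(t)=\sigma_l(p(t))$ for some $l$. So \eqref{selection} gives $v(1)\le V(R)$. In particular $v$ is finite, continuous and nondecreasing. By the choice of $r_0$,
\begin{equation}\label{cover}
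\tp(t)\in\Phi(x),\quad\norm{x-z(t)}\le R\qquad\Longrightarrow\qquad x-z(t)\in\{w_1(t),\dots,w_q(t)\}.
\end{equation}

\smallskip\noindent\textbf{Step 1. Partition of the time interval.}
At each $t$ some radius $r\le R$ is admissible at $(t,\epsilon)$. Since admissibility is open in $t$, these radii can be taken from a finite set.

Start with $t_0=0$. Given $t_i<1$, choose from this finite set a radius $R_i$ that is admissible at $(t_i,\epsilon)$. Let $t_{i+1}$ be the first time after $t_i$ at which
\[
v(t_{i+1})-v(t_i)=R_i/(8q),
\]
and put $t_{i+1}=1$ if there is no such time. The radii are bounded below, so the process reaches $1$ in finitely many steps. Treating the last interval separately, we find
\begin{equation}\label{sumr}
\sum_iR_i\le8q\,v(1)+R .
\end{equation}

\smallskip\noindent\textbf{Step 2. A continuum of solutions over each interval.}
Let $I_i=[t_i,t_{i+1}]$. The closed interval $[R_i/2,R_i]$ cannot be covered by $q$ open intervals of length $R_i/(2q)$. So it contains a number $R_i'$ at distance at least $R_i/(4q)$ from all the numbers $\norm{w_j(t_i)}$. On $I_i$ each $w_j$ moves by at most $R_i/(8q)$. Hence $\norm{w_j(t)}\ne R_i'$ for all $j$ and all $t\in I_i$. By \eqref{cover}, $\deg(z(t),R_i',\tp(t))$ is defined throughout $I_i$.

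At time $t_i$, condition (i) allows us to move the input along the segment from $p(t_i)$ to $\tp(t_i)$, and then to shrink the radius from $R_i$ to $R_i'$, without changing the degree. Therefore
\[
\deg(z(t_i),R_i',\tp(t_i))=\deg(z(t_i),R_i,p(t_i))\ne0 .
\]
By (D2) there is a compact connected set
\[
Z_i\subset\{(t,\xi): t\in I_i,\ \norm{\xi}\le R_i,\ \tp(t)\in\Phi(z(t)+\xi)\}
\]
that meets both $\{t=t_i\}$ and $\{t=t_{i+1}\}$.

\smallskip\noindent\textbf{Step 3. Selection from the continuum.}
By \eqref{cover}, $Z_i$ lies in the union of the graphs of the $w_j$ over $I_i$. Multiply the time coordinate by $R/q$. The image of $Z_i$ then has $\mathcal H^1$ measure at most
\[
\Lambda_i=R|I_i|+v(t_{i+1})-v(t_i).
\]
So it contains an arc of length at most $\Lambda_i$ that joins the two end times. Going back to the original time coordinate, we obtain a continuous path $(\theta,\zeta):[0,1]\to Z_i$ with $\theta(0)=t_i$, $\theta(1)=t_{i+1}$ and $\Var\zeta\le\Lambda_i$.

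The first passage time $\tau(t)=\min\{\tau:\theta(\tau)=t\}$ is an increasing function of $t\in I_i$. Thus $\xi_i(t)=\zeta(\tau(t))$ satisfies $(t,\xi_i(t))\in Z_i$ and $\Var_{I_i}\xi_i\le\Lambda_i$.

Put $\tz=z+\xi_i$ on $[t_i,t_{i+1})$, and use the last $\xi_i$ also at $t=1$. This is a trajectory for $\tp$ with $\norm{\tz-z}_\infty\le R$. Passing from $\xi_i$ to $\xi_{i+1}$ adds at most $R_i+R_{i+1}$ to the variation. By \eqref{sumr},
\[
\Var(\tz-z)\le\sum_i\Lambda_i+2\sum_iR_i\le(16q+1)\,v(1)+3R ,
\]
which proves \eqref{goal}.
\end{proof}

Combining the theorem with Proposition \ref{radius} gives the rates announced in the introduction.

\begin{cor}[\textbf{Rates of Stability}]\label{rates}
Assume (A1)--(A3).
\begin{enumerate}[label=(\alph*)]
\item If $p$ is subanalytic, there are $C,\beta>0$ such that every $\tp$ with $\norm{\tp-p}_{(s)}$ small has a trajectory satisfying \eqref{headline}.
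\item If in addition there is no cancellation along $z$, one can take $\beta=1/s$. This applies when $z$ is isolated or $\Phi$ is open near the trajectory.
\item Suppose that there is no cancellation along $z$, that $\ell>s$, and that $\norm{p}_{(\ell)}\le L$. Then every $\tp$ with $\norm{\tp}_{(\ell)}\le L$ and $\norm{\tp-p}_\infty$ small has a trajectory with
\[
\norm{\tz-z}_{BV}\le C\norm{\tp-p}_\infty^{1/s-1/\ell}.
\]
\end{enumerate}
\end{cor}

\begin{rem}[Sharpness]\label{sharp}
\textbf{(a)} \emph{The exponents and the norm.} Let $\Phi(x)=|x|^{s-1}x$ on $\R$, and let $p=z=0$. The input $\tp_j(t)=j^{-\gamma}\sin2\pi jt$ has a unique trajectory, whose variation is $4j^{1-\gamma/s}$. On the other hand, $\norm{\tp_j}_{(\gamma')}$ is comparable to $j^{\gamma'-\gamma}$ for every $\gamma'>0$. Taking $\gamma>s$ shows that $\beta=1/s$ cannot be increased. Taking $\gamma=\ell$ shows the same for $1/s-1/\ell$. If $s'<\gamma<s$, then $\tp_j\to0$ in $\CC^{s'}$ while the variations tend to infinity. So $\CC^s$ cannot be replaced by a weaker H\"older space.

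\textbf{(b)} \emph{Cancellation can lower the rate.} Let
\[
\Phi(x)=\big(x_1(x_1-x_2^2)(x_1+x_2),\,x_2\big),\qquad z(t)=p(t)=(0,t).
\]
Assumptions (A1)--(A3) hold with $s=3$. For $x_2=t\in[0,1]$ and $x_1\ge-t$, the first component of $\Phi$ is at least $-t^5/2$. So for the input $(-\epsilon,t)$, every solution at time $t=\epsilon^{1/5}$ is at distance at least $\epsilon^{1/5}$ from $z(t)$. Hence $\rho(\epsilon)$ cannot be replaced by $\epsilon^{1/s}$ in Theorem \ref{main}.

\textbf{(c)} \emph{The index.} Let $n=1$ and suppose that the index vanishes at some time. Then $Y$ has a strict local extremum at the corresponding point. A small constant perturbation of one sign removes all nearby solutions at that time. So in the scalar case (A3) is also necessary.

\textbf{(d)} \emph{Finite fibres.} Define $\Phi$ on $\R^2$ by
\[
y\in\Phi(x)\iff x_2=y_1\ \text{ and }\ x_1\in|y_1|\operatorname{Sign}y_2,
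\]
where $\operatorname{Sign}0=[-1,1]$. The graph is closed and semialgebraic, and $(y_1,x_1+y_2)$ maps it homeomorphically onto $\R^2$. The input $p=0$ has the unique solution $z=0$, of index $\pm1$. Yet every trajectory of the smooth input $\epsilon\,(1,e^{-1/t}\sin(1/t))$ has infinite variation. So it is not enough that the nominal solution be isolated.
\end{rem}

We next apply the results to polynomials. For $a\in\C^d$, let $\Lambda(a)$ be the unordered tuple of roots of $\zeta^d+a_1\zeta^{d-1}+\dots+a_d$. Let $\Delta$ be Almgren's bi-Lipschitz embedding of unordered $d$-tuples into a Euclidean space. It lists in increasing order the values of finitely many real linear forms on the tuple \cite[Section 3.3]{PR24}, and so it is semialgebraic.

\begin{cor}[\textbf{Roots of Polynomials}]\label{roots}
Let $a,\widetilde a:[0,1]\to\C^d$ be continuous, with $\widetilde a$ uniformly close to $a$. Define $E$ in either of the following ways:
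\begin{enumerate}[label=(\alph*)]
\item $E=\norm{\widetilde a-a}_{(d)}^{1/d}$, if $a$ is subanalytic and $\widetilde a-a\in C^{d-1,1}$;
\item $E=\norm{\widetilde a-a}_\infty^{1/d-1/\ell}$, if $\ell>d$ and $\norm{a}_{(\ell)},\norm{\widetilde a}_{(\ell)}\le L$.
\end{enumerate}
Then
\[
\norm{\Delta\circ\Lambda\circ\widetilde a-\Delta\circ\Lambda\circ a}_{BV}\le CE .
\]
Moreover, for every continuous parametrization $\lambda:[0,1]\to\C^d$ of the roots of $a$, there is a possibly discontinuous parametrization $\widetilde\lambda$ of the roots of $\widetilde a$ with $\|\widetilde\lambda-\lambda\|_{BV}\le CE$. The constants do not depend on $\widetilde a$. The required closeness and the last constant may depend on $\lambda$.
\end{cor}

\begin{proof}
The map $\Delta\circ\Lambda$ is semialgebraic. It is $1/d$-H\"older on bounded sets, by Remark \ref{orders}(b) applied to continuous roots along a segment of coefficients. Theorem \ref{compare}, applied to its graph over a large ball, gives the first estimate.

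For the second, let $\Phi:\C^d\to\C^d$ send an ordered tuple of roots to the coefficients. This map is holomorphic with finite fibres, so all its indices are positive and there is no cancellation. By Remark \ref{orders}(b), compact parts of its graph have order $d$. Apply Theorem \ref{main} and Proposition \ref{radius}(c).
\end{proof}

For coefficients in $C^{d-1,1}$ the curves in the first estimate are absolutely continuous by \cite{PR18}, so the estimate holds in $W^{1,1}$. The equations $\zeta^d=0$ and $\zeta^d=j^{-\ell}e^{2\pi\mathrm{i}jt}$, with $j\to\infty$, show that both exponents are sharp. The jumps in $\widetilde\lambda$ cannot be avoided: a continuous parametrization need not be a limit of continuous parametrizations of the perturbed roots \cite[Example 5.20]{PR24}.

\begin{eg}\label{circuit}
Consider again the pair of tunnel diodes \eqref{pair} and its trajectory \eqref{pairtraj}. The Jacobian determinant is $4(x_1^2+x_2^2-1)$. It vanishes on the trajectory at $t=0,\frac12,1$, so strong metric regularity fails at these times. Assumption (A1) is clear, and (A2) holds with $s=3$ by Remark \ref{orders}(b).

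For $t\in[0,\frac12]$ and for $t=1$, the nominal solution is unique and has index $1$. For $t\in(\frac12,1)$ there are three solutions, with $x_1=b(t),\,0,\,-b(t)$ and indices $1,\,-1,\,1$. Their distances from $z(t)$ are $0$, $b(t)$ and $2b(t)$. If the shell $r/2\le\norm{x-z(t)}\le r$ contains none of them, then $\B_r(z(t))$ contains either $z(t)$ alone or all three. The degree is $1$ in both cases. Hence (A3) holds and there is no cancellation.

By Corollary \ref{rates}, every input with $\norm{\tp-p}_{C^{2,1}}$ small has a trajectory satisfying
\[
\norm{\tz-z}_\infty+\Var(\tz-z)\le C\norm{\tp-p}_{C^{2,1}}^{1/3}.
\]
This covers bias, amplitude and phase errors, together with arbitrary small $C^{2,1}$ disturbances. The exponent is attained by the bias $p_1=-\epsilon$, for which the only solution at $t=0$ has $x_1=-(3\epsilon/2)^{1/3}$.

We saw in Section \ref{model} that for this bias no continuous trajectory stays near $z$. The theorem shows that jumps of total size $O(\epsilon^{1/3})$ are enough to stay near it. It does not assert that the physical circuit makes these jumps, since that depends on parasitic dynamics which \eqref{GE} does not describe.
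\end{eg}

\end{document}
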